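\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\title{Triangular Factorization of the Causal Tail Coefficient Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a heavy-tailed homogeneous structural causal model, each structural function vanishes only at the origin, so an extreme value reaches every descendant. We ask what causal tail coefficients measure when this fails, as it does for bottlenecks, saturating responses and cancelling effects. The usual pairwise criteria can then miss or reverse a causal link. We show that the full matrix of coefficients nevertheless has a unique factorization $\Gamma^*=LU$, found by Gaussian elimination without knowledge of the causal order. The factor $L$ contains the ancestral impulse-responses. The factor $U$ contains the effects of extreme interventions, including effects that the exponent measure does not register. For irredundant monotone links of either sign, $U$ determines the ancestral order. The results allow two-sided extremes and lighter-tailed hidden confounding. We also give a consistent estimator and, for one-sided models, determine exactly which matrices can occur.
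\end{abstract}

\section{Introduction}

Heavy tails can make causal directions identifiable from observational data, because a very large shock to one variable acts much like an experiment on it. The causal tail coefficient (CTC) of \citet{gnecco} records the outcome of that experiment: it is the mean rank of one variable given that another is extreme. In linear models with positive coefficients, the CTC equals one exactly for ancestral pairs, and the EASE algorithm of the same paper turns this into a causal order. Later work treats observed confounders \citep{pasche}, time series \citep{bpp}, unequal tail indices \citep{ls}, and inference for linear and max-linear models \citep{bk}.

\citet{rb} extended the criterion to Heavy-Tailed Homogeneous Structural Causal Models (HT-HSCMs). They also showed that the standardized CTC matrix $\Gamma^*$ determines the standardized Ancestral Impulse-Responses (AIRs). \citet{routh} developed estimation in these models. Both papers require every structural function to \emph{vanish only at the origin}. Like the linear and max-linear theories, they therefore describe systems in which an extreme cause always has an extreme effect.

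Many homogeneous mechanisms behave differently. The flow through a channel is the minimum of supply and capacity. A compound event needs two large inputs. Such links can disappear from the extremal limit, a phenomenon studied by \citet{egr}. The CTC may still respond to them, since it is not a functional of that limit \citep[Section 2.1]{bk}. What does the CTC matrix measure when extremes need not propagate, and does it still determine the causal structure?

In this paper we answer both questions. We keep continuity and homogeneity, in an asymptotic form, and require that each node respond to its own noise. Our results are as follows.
\begin{enumerate}
\item The CTC matrix is a product $\Gamma^*=LU$. The factor $L$ holds the $\alpha$th powers of the standardized AIRs, and $U_{hi}$ measures the effect on $X_i$ of the intervention $\mathrm{do}(X_h=\infty)$ (Lemma~\ref{lem:LU}).
\item The matrix $\Gamma^*$ alone determines both factors, through Gaussian elimination with an explicit pivot rule. For irredundant monotone links this identifies the ancestral order, with no faithfulness assumption (Theorem~\ref{thm:main}). The sample version is consistent.
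\item In the one-sided setting, the constraints that we derive on $(L,U)$ are the only ones (Theorem~\ref{thm:range}). Consequently no pairwise criterion can replace the elimination. Identification also fails without homogeneity, without response to own noise, or with equally heavy hidden confounders.
\end{enumerate}
In an HT-HSCM, $U$ is the reachability matrix of the graph, and we recover the identification results of \citet{rb}.

Several ingredients have precedents. The mixture representation behind Lemma~\ref{lem:LU} extends those of \citet{gnecco}, \citet{rb} and \citet{bk}, in which a shock either makes a node extreme or leaves it unchanged. Asymptotically homogeneous mechanisms appear in \citet{bfw}, and extreme interventions in \citet{egr}. \citet{bt} use extremes to remove confounding from a given treatment--outcome pair. Recursive recovery of max-linear coefficients from a pairwise tail matrix is due to \citet{gko}. Finding a source and then partialling it out is familiar from linear causal discovery \citep{shimizu,cdw}. To our knowledge, the identification of an interventional factor from the CTC matrix, the pivot rule and the description of the range are new.

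\section{Preliminaries}

\subsection{Graph notions}

We work on a directed acyclic graph (DAG) with nodes $V=\{1,\dots,d\}$. The parents and strict ancestors of $i$ are denoted by $pa(i)$ and $an(i)$. A \emph{causal order} lists every node after its ancestors. An edge $j\to i$ is \emph{covering} if it is the only directed path from $j$ to $i$. A longest directed path between two nodes consists of covering edges, so these edges generate the ancestor relation.

\subsection{Tails and regular variation}

We treat two settings together. In the \emph{one-sided} setting, variables take values in $\K=[0,\infty)$ and the set of signs is $S=\{+1\}$. In the \emph{two-sided} setting, $\K=\R$ and $S=\{+1,-1\}$. An element of $I=V\times S$ is called a \emph{tail}. For a vector $x$ and a tail $a=(j,s)$ we write $x_a=sx_j$. In the one-sided setting we identify $I$ with $V$.

Fix $\alpha>0$ and a positive function $\tau$ that is regularly varying with index $-\alpha$, meaning that $\tau(ut)/\tau(t)\to u^{-\alpha}$ as $t\to\infty$ for every $u>0$. We write $\|\cdot\|$ for the maximum norm and $\be_h$ for the $h$th basis vector. A map $f$ is \emph{homogeneous} if $f(uy)=uf(y)$ for all $u\ge0$.

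\section{Extended Homogeneous Structural Causal Models}

\subsection{Definitions}

\begin{definition}\label{def:model}
An \emph{extended HT-HSCM} is a system
\[
X_i=g_i(X_{pa(i)},\eps_i,H),\qquad i\in V,
\]
where the $g_i$ are measurable and $\K$-valued, $H$ is an unobserved random element, each $X_i$ has a continuous distribution function $G_i$, and the following conditions hold.
\begin{itemize}
\item[(A1)] \textbf{Heavy-tailed noise.} The variables $\eps_1,\dots,\eps_d,H$ are independent, $\eps_i\in\K$, and $\Pp(\eps_c>t)\sim p_c\tau(t)$ with $p_c>0$ for every $c\in I$.
\item[(A2)] \textbf{Homogeneity at large scales.} There are continuous homogeneous functions $f_i:\K^{|pa(i)|+1}\to\K$ and a variable $B=B(H)\in[1,\infty)$ with $\Pp(B>t)=o(\tau(t))$ such that, for each $\eta>0$ and some constant $K_\eta$,
\[
|g_i(y,H)-f_i(y)|\le\eta\|y\|+K_\eta B\qquad\text{for all }y\in\K^{|pa(i)|+1}.
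\]
\item[(A3)] \textbf{Response to own noise.} $s f_i(0,\dots,0,s)>0$ for all $i\in V$ and $s\in S$.
\end{itemize}
\end{definition}

The basic case is $g_i=f_i$, with no $H$. In general $H$ may confound all the nodes at once.

Let $X^{h\leftarrow x}$ be the solution of the system when the equation of node $h$ is replaced by the constant $x$, with the same $\eps$ and $H$. We call the model \emph{tame} if, for each tail $c=(h,r)$, the limit
\[
X^{(c)}=\lim_{x\to\infty}X^{h\leftarrow rx}
\]
exists almost surely in $[-\infty,\infty]^d$. Thus $X^{(c)}$ is the outcome of $\mathrm{do}(X_h=r\infty)$. Tameness holds if all the $g_i$ are nondecreasing in the parents. It also holds if they are all semialgebraic in the parents, since a semialgebraic function of one variable is eventually monotone. Remark~\ref{rem:tame} explains how to dispense with it.

Let $F:\K^d\to\K^d$ be the solution map of the homogeneous system, defined recursively by $F_i(z)=f_i(F_{pa(i)}(z),z_i)$. It is continuous and homogeneous.

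\begin{definition}\label{def:L}
For tails $c=(h,r)$ and $a=(j,s)$, the AIR of $a$ to $c$ is $F_{ca}=\max\{sF_j(r\be_h),0\}$. The \emph{impulse matrix} $L\in\R^{I\times I}$ has entries
\[
L_{ac}=\frac{p_cF_{ca}^\alpha}{\sum_{c'\in I}p_{c'}F_{c'a}^\alpha}.
\]
\end{definition}

The denominator is positive because $F_{aa}>0$ by (A3). For an HT-HSCM, $L_{jh}$ is the quantity $\widetilde F_{hj}^{\alpha}$ of \citet{rb}.

\subsection{Examples}

\begin{enumerate}
\item \textbf{HT-HSCMs.} A nonnegative continuous homogeneous function that vanishes only at the origin is bounded below by a positive multiple of the norm. Hence $\mathrm{do}(X_h=\infty)$ sends all descendants of $h$ to infinity. Every HT-HSCM is therefore a tame one-sided extended HT-HSCM.

\item \textbf{Bottlenecks and complementary inputs.} Take
\[
X_i=\Bigl(\sum_{h\in pa(i)}w_{hi}X_h^p\Bigr)^{1/p}+\eps_i,
\]
with positive weights summing to one and $p<0$, extended by continuity when a parent is zero. The limiting cases $p=0$ and $p=-\infty$ give a geometric mean and a minimum. These models are tame, but the AIR of a node to its parent may be zero.

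\item \textbf{Signed mechanisms.} The two-sided setting includes linear models with real coefficients, even if paths cancel. It also includes mechanisms such as $X_i=\max(X_j-X_k,0)+\eps_i$. These models are semialgebraic.

\item \textbf{Saturation and confounding.} Conditions (A2) and (A3) hold for
\[
X_i=\sum_{h\in pa(i)}w_{hi}X_h+b_i(X_{pa(i)},H)+m_i(H)+\eps_i
\]
whenever $b_i$ is bounded and $\Pp(|m_i(H)|>t)=o(\tau(t))$. Any of the $w_{hi}$ may vanish.
\end{enumerate}

\section{Causal tail coefficient}

In the one-sided setting we use the score $\psi_+(u)=2u-1$. In the two-sided setting we use
\[
\psi_+(u)=3u^2-2u,\qquad \psi_-(u)=\psi_+(1-u).
\]
Each score integrates to zero on $[0,1]$, is bounded by one in absolute value, and equals one at its own end of the interval. The two-sided scores vanish at the opposite end. In both settings,
\begin{equation}\label{eq:score}
\sum_{s\in S}s\,\psi_s(u)=2u-1.
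\end{equation}
For $b=(i,s)$ put $\Psi_b(x)=\psi_s(G_i(x_i))$. This is a continuous function on $[-\infty,\infty]^d$.

\begin{definition}
The \emph{standardized CTC matrix} $\Gamma^*$ and the \emph{intervention matrix} $U$ of a tame model are given by
\[
\Gamma^*_{ab}=\lim_{t\to\infty}\E[\Psi_b(X)\mid X_a>t],\qquad U_{cb}=\E[\Psi_b(X^{(c)})],\qquad a,b,c\in I.
\]
\end{definition}

In the one-sided setting, $\Gamma^*$ is the matrix of \citet{rb}, and $U_{hi}$ is the Mann--Whitney contrast
\[
U_{hi}=\Pp(X_i^{(h)}>X_i')-\Pp(X_i^{(h)}<X_i'),
\]
where $X_i'$ is an independent observational copy of $X_i$. The two-sided entries of $\Gamma^*$ are conditional tail coefficients in the sense of \citet{bk}. In either setting $\Gamma^*$ depends only on the bivariate copulas.

\begin{definition}\label{def:adm}
A pair $(L,U)$ of $I\times I$ matrices is \emph{admissible} if
\begin{itemize}
\item[(i)] some ordering of $I$ makes $L$ lower triangular and $U$ upper triangular;
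\item[(ii)] $L$ is nonnegative, has a positive diagonal, and has row sums equal to one;
\item[(iii)] all entries of $U$ lie in $[-1,1]$, and $U_{ca}=1$ whenever $L_{ac}>0$.
\end{itemize}
\end{definition}

Condition (iii) says that a shock which contributes to the tail of a variable has the largest possible effect on its rank. It implies $U_{aa}=1$.

\begin{lemma}\label{lem:LU}
In a tame extended HT-HSCM, for every continuous $\varphi:[-\infty,\infty]^d\to\R$ and every $a\in I$,
\begin{equation}\label{eq:mixture}
\lim_{t\to\infty}\E[\varphi(X)\mid X_a>t]=\sum_{c\in I}L_{ac}\,\E[\varphi(X^{(c)})].
\end{equation}
In particular, $\Gamma^*$ exists and $\Gamma^*=LU$. The pair $(L,U)$ is admissible. For distinct tails $c=(h,r)$ and $b=(i,s)$, we have $U_{cb}=0$ unless $h\in an(i)$.
\end{lemma}

The proof is in the Supplementary Material. The next example shows that the entries of $\Gamma^*$ can no longer be read one pair at a time.

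\begin{example}\label{ex:fail}
Let the noise be standard Fr\'echet, so that $\Pp(\eps_i\le x)=q:=e^{-1/x}$, and let
\[
X_1=\eps_1,\qquad X_2=\max(X_1,\eps_2),\qquad X_3=\max\{3X_1,\ \eps_3,\ \min(X_2,2\eps_3)\}.
\]
Then $X_3=\max\{3\eps_1,\eps_3,\min(\eps_2,2\eps_3)\}$, which gives $G_3=q^3\{q^2+(q-q^2)q\}=2q^5-q^6$. The variable $X_3^{(2)}=\max(3\eps_1,2\eps_3)$ has distribution function $q^5$. Hence $U_{23}=2\int_0^1(2q^5-q^6)\,d(q^5)-1=1/11$, and
\[
\Gamma^*=
\begin{pmatrix}1&0&0\\ 1/2&1/2&0\\ 3/4&0&1/4\end{pmatrix}
\begin{pmatrix}1&1&1\\ 0&1&1/11\\ 0&0&1\end{pmatrix}
=\begin{pmatrix}1&1&1\\ 1/2&1&6/11\\ 3/4&3/4&1\end{pmatrix}.
\]
Although $X_2$ causes $X_3$, the criterion of \citet[Table 1]{rb} reports only a common cause. EASE repeatedly removes the node whose largest incoming coefficient from the remaining nodes is smallest. Since $6/11<3/4$, it returns the incorrect order $1,3,2$. Deleting the minimum from the model removes the edge $2\to3$ and changes no AIR. Methods based on the AIRs, or on the exponent measure that they determine, therefore cannot detect this edge.
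\end{example}

\section{Identifiability of AIRs and interventions from the causal tail coefficients}

If a causal order were known, ordinary Gaussian elimination would recover $L$ and $U$. Without that order, a matrix generally has a different triangular factorization for each ordering of its indices. Algorithm~\ref{alg} uses condition (iii) to choose the pivots.

\begin{algorithm}[h]
\caption{Find $L$ and $U$ from $\Gamma^*$}\label{alg}
\begin{algorithmic}[1]
\State $M\gets\Gamma^*$, \ $R\gets I$, \ $\widehat L\gets0$, \ $\widehat U\gets0$
\While{$R\ne\emptyset$}
\State choose $a\in R$ minimizing $\sigma(a)=\max_{b\in R}|M_{ba}|\,|M_{aa}-M_{ab}|$; stop with failure if $M_{aa}=0$
\State $\widehat L_{ba}\gets M_{ba}$ and $\widehat U_{ab}\gets M_{ab}/M_{aa}$ for all $b\in R$
\State $R\gets R\setminus\{a\}$
\State $M_{bb'}\gets M_{bb'}-\widehat L_{ba}\widehat U_{ab'}$ for all $b,b'\in R$
\EndWhile
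\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pro:alg}
Let $(L,U)$ be admissible. On input $LU$, Algorithm~\ref{alg} returns $(L,U)$ in $O(d^3)$ arithmetic operations, however ties are broken, and its pivot order satisfies Definition~\ref{def:adm}(i). For inputs converging to $LU$, the outputs converge to $(L,U)$, and the pivot orders eventually satisfy (i) for $(L,U)$.
\end{proposition}

\begin{proof}
Fix an ordering as in (i). We show by induction that, at the start of each iteration,
\begin{equation}\label{eq:inv}
M_{RR}=L_{RR}U_{RR},\qquad U_{bc}=L_{cb}=0\quad(b\in R,\ c\notin R).
\end{equation}
This holds initially. Call $a\in R$ a \emph{source} if $U_{ca}=0$ for all $c\in R\setminus\{a\}$. The first element of $R$ is a source.

$\bullet$ Sources have score zero.

If $a$ is a source, then (iii) gives $L_{ac}=0$ for $c\in R\setminus\{a\}$. Therefore, for $b\in R$,
\begin{equation}\label{eq:source}
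M_{ba}=L_{ba},\qquad M_{ab}=L_{aa}U_{ab}.
\end{equation}
It follows that $M_{ba}(M_{aa}-M_{ab})=L_{aa}L_{ba}(1-U_{ab})$, which is zero by (iii).

$\bullet$ All other indices have positive score.

Suppose that $a$ is not a source, and let $b$ be the first element of $R$ with $U_{ba}\neq0$. Then $b$ strictly precedes $a$, so $U_{ab}=0$. In the sum $M_{ba}=\sum_{c\in R}L_{bc}U_{ca}$, the terms after $b$ vanish by triangularity, and those before $b$ vanish by the choice of $b$. Thus $M_{ba}=L_{bb}U_{ba}$. By (iii), $M_{aa}=\sum_{c\in R}L_{ac}$, and so
\[
M_{aa}-M_{ab}=\sum_{c\in R}L_{ac}(1-U_{cb})\ge L_{aa}(1-U_{ab})=L_{aa}.
\]
Consequently
\begin{equation}\label{eq:gap}
\sigma(a)\ge L_{aa}L_{bb}|U_{ba}|>0.
\end{equation}

$\bullet$ Inductive step.

The pivot $a$ must be a source. By \eqref{eq:inv} and \eqref{eq:source}, the algorithm recovers the whole of column $a$ of $L$ and row $a$ of $U$. The update removes the term $c=a$ from the product $L_{RR}U_{RR}$. Since $a$ is a source, both parts of \eqref{eq:inv} hold for $R\setminus\{a\}$. The second part shows that the pivot order satisfies (i). Each iteration takes $O(d^2)$ operations.

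Finally, there are finitely many sequences of source pivots. Along each of them the updates are continuous in the input at $LU$, because the divisors are $L_{aa}>0$. By \eqref{eq:gap} and induction over the iterations, every input close enough to $LU$ produces one of these sequences. This proves the last assertion.
\end{proof}

In Example~\ref{ex:fail} the first pivot is node $1$, and the remaining matrix is
$\left(\begin{smallmatrix}1/2&1/22\\0&1/4\end{smallmatrix}\right)$.
The next pivot is node $2$, and the algorithm finds $U_{23}=1/11$.

Call an edge $j\to i$ \emph{monotone} if $g_i$ is nondecreasing in $x_j$ for all values of its other arguments, or nonincreasing for all of them. Call it \emph{redundant} if $X_i$ is almost surely a measurable function of $(X_{pa(i)\setminus\{j\}},\eps_i,H)$. A redundant edge can be deleted without changing $X$. For $h\ne i$, write $h\rhd i$ if $U_{(h,r),(i,s)}\neq0$ for some signs $r,s$.

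\begin{theorem}\label{thm:main}
Consider a tame extended HT-HSCM whose DAG, structural functions, noise laws and tail index are unknown.
\begin{enumerate}
\item[(a)] The matrix $\Gamma^*$ determines $L$ and $U$, and Algorithm~\ref{alg} computes them.
\item[(b)] The law of $X$ determines the joint law under every extreme intervention: for continuous $\varphi$ on $[-\infty,\infty]^d$,
\[
\E[\varphi(X^{(c)})]=\sum_{a\in I}(L^{-1})_{ca}\lim_{t\to\infty}\E[\varphi(X)\mid X_a>t].
\]
\item[(c)] If $h\rhd i$, then $h\in an(i)$. If every covering edge is monotone and not redundant, then the transitive closure of $\rhd$ is exactly the ancestor relation. In that case, listing the nodes in the order in which their last tail is eliminated gives a causal order.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (b) and the first claim of (c) follow from Lemma~\ref{lem:LU} and Proposition~\ref{pro:alg}. The matrix $L$ is invertible because it is triangular with a positive diagonal.

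Let $j\to i$ be a covering edge, let $Q=pa(i)\setminus\{j\}$, and let $c=(j,r)$ be any tail of $j$. No node of $Q$ is a descendant of $j$. Hence
\[
X_i^{(c)}=\lim_{x\to\infty}g_i(rx,X_Q,\eps_i,H)
\]
is a measurable function of $(X_Q,\eps_i,H)$. By monotonicity, $D=G_i(X_i^{(c)})-G_i(X_i)$ is either almost surely nonnegative or almost surely nonpositive. Equation \eqref{eq:score} gives
\[
\sum_{s\in S}s\,U_{c,(i,s)}=2\,\E[D].
\]
Suppose that this sum is zero. Then $D=0$ almost surely. Writing $G_i^{\leftarrow}$ for the quantile function, we obtain
\[
X_i=G_i^{\leftarrow}(G_i(X_i))=G_i^{\leftarrow}(G_i(X_i^{(c)}))\quad\text{almost surely},
\]
so the edge is redundant, a contradiction.

Thus for every tail $c$ of $j$ there is a tail $b$ of $i$ with $U_{cb}\ne0$. In particular $j\rhd i$, and every tail of $j$ is eliminated before the last tail of $i$. Both claims follow, because covering edges generate the ancestor relation.
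\end{proof}

\begin{remark}\label{rem:tame}
Without tameness, the limit defining $\Gamma^*$ may fail to exist. Averaging over thresholds restores the result. For $q\in(0,1)$, let $\Gamma_{ab}(q)=\E[\Psi_b(X)\mid X_a>t]$, where $\Pp(X_a>t)=q$, and put
\[
\overline\Gamma(T)=\frac1T\int_0^T\Gamma(e^{-v})\,dv.
\]
In every extended HT-HSCM, each limit point of $\overline\Gamma(T)$ as $T\to\infty$ equals $LU$ for an admissible pair whose first factor is the impulse matrix. Theorem~\ref{thm:main}(c) holds for its second factor. The proof is in the Supplementary Material.
\end{remark}

For estimation, take $n$ independent copies of $X$, with empirical marginal distribution functions $\widehat G_i$. Following \citet{gnecco}, let $\widehat\Gamma_{a,(i,s)}$ be the average of $\psi_s(\widehat G_i(X_i))$ over the $k$ observations with the largest values of $X_a$.

\begin{proposition}
Consider a tame extended HT-HSCM, and let $k\to\infty$ and $k/n\to0$. The output of Algorithm~\ref{alg} on input $\widehat\Gamma$ converges in probability to $(L,U)$. Under the edge conditions of Theorem~\ref{thm:main}(c), the resulting order of the nodes is a causal order with probability tending to one.
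\end{proposition}

\begin{proof}
The scores are Lipschitz. By the Glivenko--Cantelli theorem, replacing $\widehat G_i$ by $G_i$ therefore changes $\widehat\Gamma$ by $o(1)$ almost surely. Choose $t_n$ with $\Pp(X_a>t_n)=k/n$, and let $N$ be the number of observations with $X_a>t_n$. The sum of $\Psi_b$ over these observations differs from its sum over the top $k$ observations by at most $|N-k|=O_{\Pp}(\sqrt k)$. The former sum has mean $k\,\E[\Psi_b(X)\mid X_a>t_n]$ and variance at most $k$. Hence $\widehat\Gamma\to\Gamma^*$ in probability. Now apply Proposition~\ref{pro:alg} and the proof of Theorem~\ref{thm:main}(c).
\end{proof}

\section{Range of the causal tail coefficient matrix}

In the one-sided setting, admissibility describes all the constraints on $\Gamma^*$.

\begin{theorem}\label{thm:range}
Let $\eps_1,\dots,\eps_d$ be i.i.d., with any continuous law on $(0,\infty)$ whose tail is regularly varying with index $-\alpha$. Every admissible pair of $d\times d$ matrices consists of the impulse and intervention matrices of a tame one-sided model with this noise, with $g_i=f_i$ and with no hidden variable.

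Consequently, $(L,U)\mapsto LU$ is a bijection from the admissible pairs onto the standardized CTC matrices of tame one-sided extended HT-HSCMs. A matrix is of this kind if and only if Algorithm~\ref{alg} completes and returns an admissible pair.
\end{theorem}

The construction is in the Supplementary Material. It has the following consequence for submatrices.

\begin{corollary}\label{cor:hidden}
Let $A$ be a $d\times d$ matrix with unit diagonal and off-diagonal entries in $(-1,1)$. Let $T$ be any $d\times d$ matrix with unit diagonal and entries in $[-1,1]$ that is upper triangular in some ordering. There is a tame one-sided model on $2d$ nodes, and a set $O$ of $d$ of them, such that $\Gamma^*_{OO}=A$ and $U_{OO}=T$.
\end{corollary}

\begin{proof}
For $\lambda<1$ close enough to one, $W=\{A-(1-\lambda)T\}/\lambda$ has unit diagonal and entries in $[-1,1]$. The pair
\[
L=\begin{pmatrix}\mathrm{Id}&0\\ \lambda\,\mathrm{Id}&(1-\lambda)\mathrm{Id}\end{pmatrix},\qquad
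U=\begin{pmatrix}\mathrm{Id}&W\\0&T\end{pmatrix}
\]
is then admissible, and the lower right block of $LU$ is $A$. Apply Theorem~\ref{thm:range}.
\end{proof}

In particular, every value of $(\Gamma^*_{ij},\Gamma^*_{ji})$ in $(-1,1)^2$ occurs both in a model with $U_{ij}=1$ and in a model with $U_{ji}=1$. No rule based on this pair alone can determine the direction. Regarding the nodes outside $O$ as hidden also shows that Theorem~\ref{thm:main}(a) fails if confounders may be as heavy-tailed as the noise.

The two structural conditions are needed as well, even for a single monotone edge.

\begin{example}[Response to own noise]
Take i.i.d.\ noise as in Theorem~\ref{thm:range}. The model $X_1=\eps_1$, $X_2=\min(X_1,\eps_2)$ violates only (A3). It has $\Gamma^*_{21}=1$ and $\Gamma^*_{12}=2\cdot\frac23-1=\frac13$. The max-linear model $X_2=\eps_2$, $X_1=\max(2^{-1/\alpha}X_2,\eps_1)$ has the same matrix and the opposite causal direction.
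\end{example}

\begin{example}[Homogeneity]
Take standard Fr\'echet noise with median $m$, and let $X_1=\eps_1$ and $X_2=(1+\mathbf 1\{X_1>m\})\eps_2$. The mechanism is linear in the noise but violates (A2). An independent copy $\eps_2'$ satisfies $\Pp(\eps_2'<2\eps_2)=2/3$, and $\Pp(X_1>m\mid X_2>t)\to2/3$. Therefore
\[
\Gamma^*_{12}=2\Bigl(\frac12\cdot\frac23+\frac12\cdot\frac12\Bigr)-1=\frac16,\qquad
\Gamma^*_{21}=\frac23\cdot\frac12-\frac13\cdot\frac12=\frac16.
\]
Exchanging the two nodes reverses the edge and leaves $\Gamma^*$ unchanged.
\end{example}

\section{Conclusion}

The causal content of the CTC matrix does not depend on the propagation of extremes. Under homogeneity, conditioning on an extreme observation produces a mixture of extreme interventions. The mixing weights and the interventional effects constrain each other enough for both to be recovered from their product. This yields the ancestral order in models with bottlenecks, saturation and cancellation, where the pairwise criteria fail. It also covers two-sided extremes, an extension proposed by \citet{rb}.

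Two questions remain. The mechanisms constructed for Theorem~\ref{thm:range} need not be monotone in the parents, and we have not determined the range of the monotone subclass. Our statistical result is for fixed $d$. Rates for growing $d$ would require control of the errors that accumulate during elimination.

\begin{thebibliography}{99}
\bibitem[Bai et al.(2025)]{bfw} Bai, S., Fang, F., and Wang, T. (2025). Structural causal models for extremes: an approach based on exponent measures. arXiv:2508.00223.
\bibitem[Bodik et al.(2024)]{bpp} Bodik, J., Palu\v{s}, M., and Pawlas, Z. (2024). Causality in extremes of time series. \emph{Extremes}, 27, 67--121.
\bibitem[Bodik and Thams(2026)]{bt} Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.
\bibitem[B\"ucher and Krali(2026)]{bk} B\"ucher, A. and Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.
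\bibitem[Chen et al.(2019)]{cdw} Chen, W., Drton, M., and Wang, Y.~S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106, 973--980.
\bibitem[Engelke et al.(2025)]{egr} Engelke, S., Gnecco, N., and R\"ottger, F. (2025). Extremes of structural causal models. arXiv:2503.06536.
\bibitem[Gissibl et al.(2018)]{gko} Gissibl, N., Kl\"uppelberg, C., and Otto, M. (2018). Tail dependence of recursive max-linear models with regularly varying noise variables. \emph{Econometrics and Statistics}, 6, 149--167.
\bibitem[Gnecco et al.(2021)]{gnecco} Gnecco, N., Meinshausen, N., Peters, J., and Engelke, S. (2021). Causal discovery in heavy-tailed models. \emph{Annals of Statistics}, 49, 1755--1778.
\bibitem[Kulpa(1997)]{kulpa} Kulpa, W. (1997). The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104, 545--550.
\bibitem[Leimenstoll and Schienle(2026)]{ls} Leimenstoll, L. and Schienle, M. (2026). Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957.
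\bibitem[Pasche et al.(2023)]{pasche} Pasche, O.~C., Chavez-Demoulin, V., and Davison, A.~C. (2023). Causal modelling of heavy-tailed variables and confounders with application to river flow. \emph{Extremes}, 26, 573--594.
\bibitem[Routh(2026)]{routh} Routh, V. (2026). Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051.
\bibitem[Routh and Bai(2026)]{rb} Routh, V. and Bai, S. (2026). Heavy tailed homogeneous structural causal models. arXiv:2604.04118.
\bibitem[Shimizu et al.(2011)]{shimizu} Shimizu, S., et al. (2011). DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. \emph{Journal of Machine Learning Research}, 12, 1225--1248.
\end{thebibliography}

\newpage
\section*{Supplementary Material}

This supplement proves Lemma~\ref{lem:LU}, Remark~\ref{rem:tame} and Theorem~\ref{thm:range}. Let $\Phi(z,H)$ be the solution of the system in Definition~\ref{def:model} with noise vector $z$, so that $X=\Phi(\eps,H)$. The first two lemmas do not use tameness.

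\begin{lemma}\label{lem:approx}
For every $\eta>0$ there is a constant $K'_\eta$ such that $\|\Phi(z,H)-F(z)\|\le\eta\|z\|+K'_\eta B$ for all $z\in\K^d$.
\end{lemma}

\begin{proof}
Call a function of $(z,H)$ \emph{negligible} if it obeys a bound of this form for every $\eta>0$. We first note that a continuous homogeneous $f$ satisfies, for every $\eta>0$ and some $C_\eta$,
\begin{equation}\label{eq:uc}
|f(y)-f(y')|\le\eta\|y'\|+C_\eta\|y-y'\|.
\end{equation}
Indeed, by homogeneity and uniform continuity on bounded sets, there is $\kappa>0$ such that the left side is at most $\eta\|y'\|$ whenever $\|y-y'\|\le\kappa\|y'\|$. Otherwise it is at most $C(\|y\|+\|y'\|)\le C(1+2/\kappa)\|y-y'\|$, where $C$ bounds $|f|$ on the unit sphere.

Now proceed along a causal order. Put $y=(\Phi_{pa(i)}(z,H),z_i)$ and $y'=(F_{pa(i)}(z),z_i)$. By induction, $\|y-y'\|$ is negligible. We also have $\|y'\|\le C'\|z\|$, and hence $\|y\|\le C''(\|z\|+B)$. Thus $g_i(y,H)-f_i(y)$ is negligible by (A2), and $f_i(y)-f_i(y')$ is negligible by \eqref{eq:uc}. Their sum is $\Phi_i(z,H)-F_i(z)$.
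\end{proof}

The next lemma is a form of the single big jump principle that needs no monotonicity.

\begin{lemma}\label{lem:jump}
For every $a\in I$, as $t\to\infty$,
\[
\E\Bigl|\mathbf 1\{X_a>t\}-\sum_{c\in I}\mathbf 1\{F_{ca}\eps_c>t\}\Bigr|=o(\tau(t)).
\]
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$ and $N>1$. For $\kappa\in(0,1)$, let $\Omega_t$ be the event that $\|\eps\|\le Nt$, that $B\le\kappa t$, and that $|\eps_h|>\kappa t$ for at most one node $h$. By (A1) and the tail condition on $B$,
\[
\limsup_{t\to\infty}\Pp(\Omega_t^{\mathsf c})/\tau(t)\le N^{-\alpha}\sum_cp_c.
\]
On $\Omega_t$, choose $h$ maximizing $|\eps_h|$ and a tail $c=(h,r)$ with $\eps_c=|\eps_h|$. Then $\|\eps-\eps_h\be_h\|\le\kappa t$. Apply Lemma~\ref{lem:approx} with $\eta=\gamma/(3N)$, together with the uniform continuity of $F$ on $\{\|z\|\le N\}$. For $\kappa$ small enough, depending on $\gamma$ and $N$ but not on $t$, this gives $\|X-F(\eps_h\be_h)\|\le\gamma t$ on $\Omega_t$. Since $F(\eps_h\be_h)=\eps_cF(r\be_h)$, we obtain
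\[
|\max(X_a,0)-F_{ca}\eps_c|\le\gamma t.
\]
Decrease $\kappa$ so that also $\kappa\max_{c'}F_{c'a}<1$. Every tail $c'\ne c$ has $\eps_{c'}\le\kappa t$, so its indicator in the sum vanishes.

The integrand is therefore zero on $\Omega_t$ unless $(1-\gamma)t\le F_{ca}\eps_c\le(1+\gamma)t$ for some $c$. It is always at most $|I|$. By regular variation, the upper limit of its expectation divided by $\tau(t)$ is at most
\[
C\{N^{-\alpha}+(1-\gamma)^{-\alpha}-(1+\gamma)^{-\alpha}\},
\]
with $C$ independent of $N$ and $\gamma$. Let $N\to\infty$ and $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LU}]
Lemma~\ref{lem:jump} gives $\Pp(X_a>t)\sim\tau(t)\sum_cp_cF_{ca}^\alpha$, and hence $\Pp(F_{ca}\eps_c>t)/\Pp(X_a>t)\to L_{ac}$. Since $\varphi$ is bounded, it also gives
\begin{equation}\label{eq:premix}
\E[\varphi(X)\mid X_a>t]=\sum_{c:\,L_{ac}>0}L_{ac}\,\E[\varphi(X)\mid\eps_c>t/F_{ca}]+o(1).
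\end{equation}
For $c=(h,r)$, let $X[c,x]$ be the solution when $\eps_h$ is replaced by $rx$. By Lemma~\ref{lem:approx} and the continuity of $F$,
\begin{equation}\label{eq:ray}
X[c,x]/x\to F(r\be_h)\qquad(x\to\infty).
\end{equation}
By (A3), the $h$th coordinate of $X[c,x]$ tends to $r\infty$. The noise $\eps_h$ enters the system only through $X_h$, so tameness gives $X[c,x]\to X^{(c)}$ almost surely. Thus $m(x)=\E[\varphi(X[c,x])]$ tends to $\E[\varphi(X^{(c)})]$. By independence, $\E[\varphi(X)\mid\eps_c>t]=\E[m(\eps_c)\mid\eps_c>t]$, which has the same limit. Together with \eqref{eq:premix}, this proves \eqref{eq:mixture}. Taking $\varphi=\Psi_b$ gives $\Gamma^*=LU$.

It remains to check admissibility and the support of $U$. Condition (ii) follows from Definition~\ref{def:L} and (A3). The bound $|U_{cb}|\le1$ is inherited from the scores. If $L_{ac}>0$, then \eqref{eq:ray} shows that $X^{(c)}_a=+\infty$, and so $U_{ca}=1$. This proves (iii).

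Let $c=(h,r)$ and $b=(i,s)$ be distinct, with $h\notin an(i)$. If $h\ne i$, then $X_i^{(c)}=X_i$. Since $G_i(X_i)$ is uniform and $\psi_s$ integrates to zero, $U_{cb}=0$. If $h=i$, then $s=-r$, and $U_{cb}=0$ because each two-sided score vanishes at the opposite end. So $U$ is upper triangular when the tails are listed along a causal order. By (iii), $L$ is then lower triangular.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:tame}]
Let $m_{cb}(x)=\E[\Psi_b(X[c,x])]$, let $Q_c$ be the quantile function of $\eps_c$, and put
\[
U_{cb}(q)=\frac1q\int_{1-q}^1m_{cb}(Q_c(u))\,du.
\]
For $q=\Pp(\eps_c>t)$, this equals $\E[\Psi_b(X)\mid\eps_c>t]$. Since $|m_{cb}|\le1$, we have $|U_{cb}(q)-U_{cb}(q')|\le2|\log(q/q')|$. Equation \eqref{eq:premix} did not use tameness, and now yields
\[
\Gamma_{ab}(q)=\sum_{c:\,L_{ac}>0}L_{ac}\,U_{cb}(L_{ac}q)+o(1)\qquad(q\to0).
\]
Put $\overline U(T)=T^{-1}\int_0^TU(e^{-v})\,dv$. A fixed shift of $v$ changes this average by $O(1/T)$. Hence $\overline\Gamma(T)=L\overline U(T)+o(1)$. By compactness, each limit point of $\overline\Gamma(T)$ equals $LU$ for a limit point $U$ of $\overline U(T)$.

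Whenever the single coordinate $X_i^{h\leftarrow rx}$ converges almost surely, the entries $U_{(h,r),(i,s)}$ are the expected scores of its limit. Such convergence holds if $h\notin an(i)$, and also if $h\to i$ is a monotone covering edge. Moreover, \eqref{eq:ray} gives $U_{ca}=1$ whenever $L_{ac}>0$. Apart from the bound $|U_{cb}|\le1$, these are the only facts about $U$ used in the proofs of admissibility and of Theorem~\ref{thm:main}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Label the nodes so that $L$ is lower triangular and $U$ is upper triangular. We first construct the solution map $F$ one coordinate at a time, and then put it in structural form.

$\bullet$ A family of candidate functions.

Fix $i$. For $h\le i$ put $w_h=L_{ih}^{1/\alpha}\in[0,1]$, and let $N=\{h<i:w_h=0\}$ and $\delta=w_i/2\in(0,1/2]$. For $z\in[0,\infty)^i$ and $h\in N$, set
\[
Y(z)=\sum_{k\le i}w_kz_k,\qquad T_h(z)=\sum_{k\le i,\ k\ne h}z_k.
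\]
Note that $T_h\ge Y$. Where $Y(z)>0$, put $\rho_h(z)=\max\{1,z_h/T_h(z)\}^{\delta}$ and, for $\lambda\in[0,\infty]^N$,
\[
F_i^\lambda(z)=Y(z)\prod_{h\in N}\operatorname{median}\{1/\rho_h(z),\ \lambda_h,\ \rho_h(z)\}.
\]
Where $Y(z)=0$, put $F_i^\lambda(z)=0$. This function is homogeneous, and $F_i^\lambda(\be_h)=w_h$ for all $h\le i$.

For fixed $z_1,\dots,z_{i-1}$, at most one $h\in N$ satisfies $z_h>\sum_{k<i,\,k\ne h}z_k$. All the other factors in the product equal one for every $z_i$. Hence $F_i^\lambda\le\max\{Y,Y^{1-\delta}\|z\|^\delta\}$, so $F_i^\lambda$ is continuous also on $\{Y=0\}$.

For $z_i>0$, the function $\log F_i^\lambda$ is locally Lipschitz in $z_i$. The one factor that may be nonconstant has a logarithmic derivative of absolute value at most $\delta/T_h\le\delta/Y$. Thus, for almost every $z_i$,
\[
\frac{\partial}{\partial z_i}\log F_i^\lambda\ge\frac{w_i-\delta}{Y}>0.
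\]
So $F_i^\lambda$ is strictly increasing in $z_i$, and $F_i^\lambda(\eps)$ has a continuous law on $(0,\infty)$. Finally, for $z\in(0,\infty)^i$ and $h\le i$,
\begin{equation}\label{eq:limits}
\lim_{z_h\to\infty}F_i^\lambda(z)=
\begin{cases}\infty,&h\notin N,\\ \lambda_hY(z),&h\in N.\end{cases}
\end{equation}

$\bullet$ Choice of $\lambda$.

If $N$ is empty, there is nothing to choose. Otherwise, let $\eps'$ be an independent copy of $\eps$, and define
\[
u_h(\lambda)=\E\bigl[\operatorname{sgn}\{\lambda_hY(\eps)-F_i^\lambda(\eps')\}\bigr],\qquad h\in N.
\]
The expression in braces is continuous in $\lambda$, with values in $(-\infty,\infty]$. For each fixed $\lambda$ it is almost surely nonzero. By dominated convergence, $u_h$ is continuous on $[0,\infty]^N$. It equals $-1$ on the face $\lambda_h=0$ and $1$ on the face $\lambda_h=\infty$.

The Poincar\'e--Miranda theorem \citep{kulpa} states that a continuous map $v:[0,1]^N\to\R^N$ has a zero if each $v_h$ is nonpositive on the face $x_h=0$ and nonnegative on the face $x_h=1$. Identify $[0,\infty]$ with $[0,1]$, and apply the theorem to $v_h=u_h-U_{hi}$. This gives a $\lambda$ with $u_h(\lambda)=U_{hi}$ for all $h\in N$. Set $F_i=F_i^\lambda$.

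$\bullet$ Structural form.

Put $f_1=F_1$. For $i>1$, the map $F_{<i}=(F_1,\dots,F_{i-1})$ on $[0,\infty)^{i-1}$ is continuous and homogeneous. It is injective, since it is triangular and each coordinate is strictly increasing in its own variable. It therefore satisfies $\|F_{<i}(z)\|\ge C\|z\|$ for some $C>0$, and is a homeomorphism onto a closed cone.

Restrict its inverse to the unit vectors in that cone. By Tietze's theorem, extend each coordinate of this restriction to a continuous nonnegative function on all unit vectors of the orthant. Extending homogeneously gives a continuous homogeneous map $J_i:[0,\infty)^{i-1}\to[0,\infty)^{i-1}$ with $J_i\circ F_{<i}=\mathrm{id}$. Define
\[
pa(i)=\{1,\dots,i-1\},\qquad f_i(x,z_i)=F_i(J_i(x),z_i).
\]
These functions are continuous and homogeneous, and $f_i(0,\dots,0,1)=L_{ii}^{1/\alpha}>0$. The solution of the system is $X=F(\eps)$. Its AIRs are $L_{ih}^{1/\alpha}$. Since the rows of $L$ sum to one, its impulse matrix is $L$.

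For $x\ge X_h$, the intervention $h\leftarrow x$ has the same outcome as replacing $\eps_h$ by the unique $z_h$ with $F_h(\eps_1,\dots,\eps_{h-1},z_h)=x$. This $z_h$ tends to infinity with $x$. By \eqref{eq:limits}, the model is tame. The $(h,i)$ entry of its intervention matrix is $0$ if $h>i$, is $1$ if $L_{ih}>0$, and is $u_h(\lambda)$ otherwise. In each case it equals $U_{hi}$.

This proves the first assertion. The bijection follows from Lemma~\ref{lem:LU} and Proposition~\ref{pro:alg}. The last assertion follows because, whenever Algorithm~\ref{alg} completes, the product of its outputs equals its input.
\end{proof}

\end{document}
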